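# Sharp limits on αBB lower bounds under monotone transformations of the objective

Claude

*Autonomous unpublished manuscript*

**Abstract** Kazazakis and Adjiman tighten αBB bounds by relaxing a monotone transformation of the objective, the μ-subenergy function, and mapping the result back. We determine how much any other transformation $\phi$ can gain, measuring $\phi$ by its magnitude $\sup|\phi''/\phi'|$. Assume a uniform α obtained from exact eigenvalues, and a $C^2$ objective that is not quasiconvex. Assume also that its minimizers are either all interior, or include a non-stationary point and a point other than a vertex. On a sub-optimal box, the subenergy function of magnitude $2\mu$ then gives, up to $O(1/\mu)$, as good a bound as every transformation of magnitude $\mu$, even one designed with full knowledge of the objective. The factor 2 is best possible. Suppose further that the gradient or the Hessian is non-zero at some minimizer, and that one transformation must serve at all objective levels. Then the subenergy gap, of order $\ln\mu/\mu$, is optimal up to $o(1/\mu)$, and accuracy $\epsilon$ over a fixed range of levels requires a dynamic range of $\Theta(\epsilon^{-1}\log\epsilon^{-1})$ bits. For a quartic example we find, up to constant factors, the whole trade-off between magnitude and number of boxes. We also correct the original analysis: away from the vertices, subenergy underestimators converge to the minimum value of the objective rather than to the objective.

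**Keywords** αBB · Subenergy · Monotone transformation · Lower bound

## 1 Introduction

This paper concerns lower bounds for the problem

$$P:\quad f^m=\min_{x\in X}f(x),\qquad X=[x^L,x^U]\subset\mathbb R^N,$$

where $f$ is a $C^2$ function. Branch-and-bound methods use such bounds to discard boxes, and weak bounds leave clusters of boxes around the minimizers [6]. The αBB method [1,3] obtains a bound by minimizing the convex function

$$f(x)-\alpha q(x),\qquad q(x)=\sum_{i=1}^N(x_i-x_i^L)(x_i^U-x_i),$$

where α offsets the most negative eigenvalue of the Hessian on $X$.

Many refinements change the subtracted term. Akrotirianakis and Floudas [2] used exponential terms, Meyer and Floudas [15] used splines, and Skjäl et al. [18] added non-diagonal terms. Dym [7] and Kumar and Bajaj [13] instead obtained bounds with third-order convergence on small boxes. Another approach changes the scale on which the objective is measured. It underlies Avriel's $r$-convexity [4] and the relaxations of Khajavirad et al. [11], which exploit functions that become convex after a monotone transformation.

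Kazazakis and Adjiman [10] combined a transformation with αBB for general functions. Adapting the tunnelling function of Cetin et al. [5], they relax $S_\mu\circ f$, where

$$S_\mu(t)=-\ln\bigl(1+e^{-\mu(t-f^*)}\bigr)$$

and $f^*$ is the incumbent value. With exact eigenvalues and large μ, this gives much better bounds on sub-optimal boxes, that is, when $f^*<f^m$. They proposed the design of further transformations as a research direction. We know of no published result that limits what such a design can achieve for a given magnitude or precision.

The closest work on optimal functional forms is that of Floudas and Kreinovich [8], who select auxiliary functions, including αBB perturbation terms, by symmetry requirements. Shift symmetry also appears below, but we compare the bounds themselves, and the competing transformations need have no symmetry.

We call $f$ *regular* if it is not quasiconvex and its minimizers are either all interior, or include a non-stationary point and a point other than a vertex. A regular function has *order* $k=1$ in the second case. It has order $k=2$ in the first case if its Hessian is non-zero at some minimizer. The *gap* is the distance from $f^m$ to the computed bound. For uniform, exact α and $f^*<f^m$, our results are as follows.

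1. If $f$ has order $k$, the subenergy gap is $(\frac2k\ln\mu+\gamma+o(1))/\mu$, with an explicit constant γ.
2. For every regular $f$, no transformation of magnitude μ improves on $S_{2\mu}$ by more than $O(1/\mu)$. The factor 2 cannot be reduced.
3. In the worst case over additive shifts of the objective, every transformation of finite magnitude is dominated pointwise by one exponential transformation, which does not depend on the objective. If $f$ has order $k$, both terms in item 1 are therefore optimal in this worst case.
4. If $f$ has order $k$, the least dynamic range of a transformation that achieves gap ε over a range Δ of shifts is $(\frac2k+o(1))\frac\Delta\epsilon\log_2\frac1\epsilon$ bits. The subenergy function attains it.

Section 2 gives the definitions and two basic inequalities. Section 3 analyses the subenergy function. Section 4 treats transformations tailored to a node, and Sect. 5 treats transformations that are fixed across a tree. Section 6 determines how transformation and branching trade off in an example, and Sect. 7 concludes.

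## 2 Dependence of αBB bounds on the transformation

### 2.1 Preliminaries

All boxes have non-empty interior. Let $D$ be the diameter of $X$, so that $0\le q\le D^2/4$, and $q$ vanishes only at the vertices. Let $Z$ be the set of minimizers of $f$ in $X$. We write $f_v$ and $f_{vv}$ for the first and second derivatives along a unit vector $v$. The letter $C$ denotes positive constants which may depend on the problem data, but not on μ, ε or the transformation.

**Definition 1** A *transformation* is a $C^1$ function $\phi:\mathbb R\to\mathbb R$ with $\phi'>0$. It has *magnitude at most* μ if $\ln\phi'$ is μ-Lipschitz.

For a $C^2$ transformation this means $|\phi''|\le\mu\phi'$, a bound on the Arrow–Pratt coefficient [16]. The definition extends the "subenergy magnitude" of [10], because $\sup|S_\mu''/S_\mu'|=\mu$. The exponential transformations

$$E_\nu(t)=\frac{1-e^{-\nu t}}{\nu},\qquad E_0(t)=t,$$

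have magnitude $|\nu|$.

**Definition 2** Let $\alpha_\phi$ be the least $\alpha\ge0$ for which $\phi\circ f-\alpha q$ is convex on $X$. The *transformed underestimator* and its *gap* are

$$U_\phi(x)=\phi^{-1}\bigl(\phi(f(x))-\alpha_\phi q(x)\bigr),\qquad \Gamma_\phi=f^m-\inf_XU_\phi .$$

We set $U_\phi(x)=-\infty$ if no such α exists or the argument lies below the range of φ. We write $U_\phi(x;f)$ and $\Gamma_\phi(f)$ when the objective varies.

Increasing α cannot reduce the gap. Our lower bounds on $\Gamma_\phi$ therefore apply to every rigorous way of computing α. Multiplying φ by a positive constant, or adding a constant to it, changes neither $U_\phi$ nor the magnitude.

**Definition 3** The function $f$ is *regular* if it is not quasiconvex on $X$ and one of the following holds:

- (I) $Z$ lies in the interior of $X$.
- (B) $Z$ contains a point that is not a vertex, and a point (possibly the same one) where $\nabla f\ne0$.

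A regular function has *order* 1 in case (B). It has *order* 2 in case (I) if $\nabla^2f\neq0$ at some point of $Z$.

Some restriction is necessary for a lower bound on the gap. Classical αBB is already exact for convex functions, and it can be exact when the minimizer is a vertex [10, Theorem 2].

**Lemma 1** *If $\Gamma_\phi\le\epsilon$ and $z\in Z$, then*

$$\alpha_\phi q(z)\le\phi(f^m)-\phi(f^m-\epsilon).\tag{1}$$

*If φ has magnitude at most μ, the right-hand side is at most $\phi'(f^m)(e^{\mu\epsilon}-1)/\mu$, and throughout $X$*

$$-f_{vv}\le\mu f_v^2+\frac{2\alpha_\phi}{\phi'(f)}.\tag{2}$$

*Proof* Inequality (1) restates $U_\phi(z)\ge f^m-\epsilon$. The next claim follows by integrating $\phi'(f^m-t)\le e^{\mu t}\phi'(f^m)$.

For (2), let $x$ be interior and put $h(s)=f(x+sv)$. By convexity, $\phi'(h(s))h'(s)+2\alpha_\phi s$ is non-decreasing. The difference quotient of $\phi'(h)h'$ at 0 has upper limit at most $\phi'(h(0))\bigl(h''(0)+\mu h'(0)^2\bigr)$. This proves (2) in the interior, and continuity extends it to $X$. □

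The next lemma shows that a failure of quasiconvexity anywhere in the box restricts φ near the minimum value.

**Lemma 2** *Let $f$ not be quasiconvex. There are $\tau,K>0$, depending only on $f-f^m$ and $X$, such that every transformation satisfies*

$$\phi(f^m+\tau)-\phi(f^m)\le K\alpha_\phi.\tag{3}$$

*Moreover, let $g=\phi\circ f$, let $x,\ x+\rho v\in X$, and suppose that $f(x+\rho v)\le f^m+\tau$. Then, for $0<s\le s'\le\rho$,*

$$\frac{g(x+sv)-g(x)}{s}\le\frac{g(x+s'v)-g(x)}{s'}+\alpha_\phi s'\le\Bigl(\frac K\rho+\rho\Bigr)\alpha_\phi.\tag{4}$$

*Proof* Assume $\alpha_\phi<\infty$, and normalize $f^m=0$ and $\phi(0)=0$. Convexity of $g-\alpha_\phi q$ gives

$$g((1-\theta)x+\theta y)\le(1-\theta)g(x)+\theta g(y)+\alpha_\phi D^2/4\tag{5}$$

for $x,y\in X$ and $\theta\in[0,1]$. Since $f$ is not quasiconvex, some segment $[x,y]$ contains a point $w$ with

$$t_1:=f(w)>t_0:=\max\{f(x),f(y)\}.$$

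By (5), $\phi(t_1)\le\phi(t_0)+\alpha_\phi D^2/4$.

Put $\tau=(t_0+t_1)/2$. Choose $z\in Z$ and $\theta\in(0,1)$ with $f((1-\theta)z+\theta w)=\tau$. A second use of (5) gives

$$\phi(\tau)\le\theta\phi(t_1)+\alpha_\phi D^2/4\le\theta\phi(\tau)+\alpha_\phi D^2/2.$$

This is (3) with $K=D^2/(2(1-\theta))$.

The function $g(x+sv)-g(x)+\alpha_\phi s^2$ is convex in $s$ and vanishes at 0, so its quotient by $s$ is non-decreasing. By (3), this quotient is at most $(K/\rho+\rho)\alpha_\phi$ at $s=\rho$. This proves (4). □

### 2.2 Motivation

Theorem 8 of [10] asserts that, on a sub-optimal box, $\max_X(f-U_{S_\mu})$ can be made arbitrarily small. This fails for every $f$ that is not quasiconvex, and no other transformation can repair it. Indeed, every $U_\phi$ is quasiconvex, and so is every pointwise limit of such functions.

The error is in Eq. (33) of [10], where a quotient of two vanishing quantities is taken to tend to 1. The actual behaviour is visible for $f(x)=x$ on $[0,1]$, where

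$$U_{E_\mu}(x)=-\frac1\mu\ln\Bigl(e^{-\mu x}+\tfrac12\mu^2x(1-x)\Bigr)\longrightarrow0\qquad(0\le x<1).$$

The underestimator flattens to the minimum value. Its *bound* does become tight, which is what fathoming requires. We therefore compare transformations by their gaps.

## 3 The gap of the μ-subenergy function

Let $a(\mu)$ be the value of $\alpha_\phi$ for $\phi(t)=-e^{-\mu(t-f^m)}$, that is,

$$a(\mu)=\frac12\max\Bigl\{0,\ \max_{x\in X,\,|v|=1}e^{-\mu(f-f^m)}\bigl(\mu^2f_v^2-\mu f_{vv}\bigr)\Bigr\}.\tag{6}$$

Note that $a(\mu)=O(\mu^2)$ as $\mu\to\infty$.

**Theorem 1** *Let $f$ be non-constant, let $f^*<f^m$, and let φ be $S_\mu$ or $E_\mu$. The following hold as $\mu\to\infty$.*

*(i) $a(\mu)\to\infty$ and $\mu\Gamma_\phi=\ln(a(\mu)D^2/4)+o(1)$. The error term is uniform over the objectives $f+c$ with $c\ge0$.*

*(ii) $U_\phi(x)\to f^m$ at every $x$ other than a vertex, and $\max_X(f-U_\phi)\to\max_Xf-f^m$.*

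*(iii) If $G=\max_Z|\nabla f|>0$, then $a(\mu)\sim G^2\mu^2/2$. If $Z$ is interior and $\Lambda=\max_Z\lambda_{\max}(\nabla^2f)>0$, then $a(\mu)\sim e^{-3/2}\Lambda\mu$.*

*Proof* Normalize $f^m=0$, so that $f^*<0$. Definition 2 gives

$$e^{-\mu U_{E_\mu}}=e^{-\mu f}+a(\mu)q.\tag{7}$$

For $S_\mu$, put $\sigma_0=e^{\mu f^*}$ and $\sigma=\sigma_0e^{-\mu f}\le\sigma_0$. Then

$$-(S_\mu\circ f)_{vv}=\frac{\sigma\mu^2f_v^2}{(1+\sigma)^2}-\frac{\sigma\mu f_{vv}}{1+\sigma},$$

so $\alpha_{S_\mu}=\sigma_0a(\mu)+O(\mu^2\sigma_0^2)$. Also

$$1+\sigma_0e^{-\mu U_{S_\mu}}=(1+\sigma)e^{\alpha_{S_\mu}q}.$$

Hence (7) holds for $U_{S_\mu}$ with an additive error $O(\mu^4\sigma_0)=o(1)$. Replacing $f$ by $f+c$, with $c\ge0$, only decreases $\sigma_0$.

Suppose that $a(\mu)\le A$ along a sequence $\mu\to\infty$. The convex functions $-e^{-\mu f}-Aq$ then converge to $-\mathbf 1_Z-Aq$, which must be convex. Take a segment from a point of $Z$ to a point outside $Z$. At the last point of $Z$ on this segment the limit is not upper semicontinuous, which is impossible for a convex function on a segment. Thus $a(\mu)\to\infty$.

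Maximizing (7) gives $e^{\mu\Gamma_\phi}=a(\mu)D^2/4+O(1)$, which proves (i). If $q(x)>0$, then eventually $1\le e^{-\mu U_\phi(x)}\le C\mu^2$, so $U_\phi(x)\to0$. Together with $\Gamma_\phi\to0$ and the continuity of $f$, this proves (ii).

The first claim of (iii) follows from $\max_Xe^{-\mu f}|\nabla f|^2\to G^2$.

For the second claim we localize the argument behind Glaeser's inequality [9]. Fix $\eta>0$. On $Z$ we have $\nabla f=0$ and $0\le f_{vv}\le\Lambda$. By compactness there are $\rho,t>0$ such that, whenever $f(x)\le t$ and $|v|=1$:

- $M:=f_{vv}(x)+\eta$ lies in $[\eta/2,\Lambda+2\eta]$;
- the ball of radius ρ about $x$ lies in $X$, and $f_{vv}\le M$ on it;
- $|f_v(x)|\le\rho\eta/2$.

Taking $s=-f_v(x)/M$ gives $0\le f(x+sv)\le f(x)-f_v(x)^2/(2M)$. Since $\max_{y\ge0}e^{-y}(2y-1)=2e^{-3/2}$, we obtain

$$e^{-\mu f}(\mu^2f_v^2-\mu f_{vv})\le\mu Me^{-\mu f}(2\mu f-1)+\mu\eta\le\mu\bigl(2e^{-3/2}(\Lambda+2\eta)+\eta\bigr).$$

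Points with $f>t$ contribute $o(1)$ to (6). Letting $\eta\to0$ gives $\limsup a(\mu)/\mu\le e^{-3/2}\Lambda$.

Conversely, choose $z\in Z$ and $v$ with $f_{vv}(z)=\Lambda$. At $x=z+\sqrt{3/(\Lambda\mu)}\,v$ we have $\mu f\to3/2$, $\mu f_v^2\to3\Lambda$ and $f_{vv}\to\Lambda$. Substitution in (6) gives the matching lower bound. □

**Corollary 1** *If $f$ is regular of order $k$ and $f^*<f^m$, then $\Gamma_{S_\mu}$ and $\Gamma_{E_\mu}$ are both of the form*

$$\frac1\mu\Bigl(\frac2k\ln\mu+\gamma+o(1)\Bigr),\qquad
\gamma=\begin{cases}\ln(G^2D^2/8),&k=1,\\ \ln(\Lambda D^2/4)-3/2,&k=2.\end{cases}\tag{8}$$

The running example of [10], $f(x)=\sin5x+x^2+2$ on $[-2,-1]$, is regular of order 2, with $\Lambda\approx22.4$. At $\mu=10$ the two explicit terms of (8) give 0.25. The gap reported in [10, Sect. 5] is $3.28-3.00=0.28$.

## 4 Transformations tailored to the node

In this section φ may depend on $f$, on $X$ and on the value $f^m$ itself. It need not be concave. All of this freedom is worth at most a doubling of the magnitude.

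**Theorem 2** *Let $f$ be regular and let $f^*<f^m$. There is a constant $C$ such that, for all sufficiently large μ and every transformation φ of magnitude at most μ,*

$$\Gamma_{S_{2\mu}}\le\Gamma_\phi+\frac C\mu.$$

*Proof* Assume $\Gamma_\phi<\infty$. Normalize $f^m=0$ and $\phi'(0)=1$, and put $R=e^{\mu\Gamma_\phi}\ge1$. Lemma 1, applied at a minimizer that is not a vertex, gives

$$\mu\alpha_\phi\le CR.\tag{9}$$

By Theorem 1(i), it suffices to prove that $a(2\mu)\le CR^2$.

*Case (B).* Take $z\in Z$ with $\nabla f(z)\ne0$. The feasible directions at $z$ span $\mathbb R^N$ and all satisfy $f_v(z)\ge0$, so one of them has $f_v(z)>0$. Apply (4) in this direction, with a small fixed ρ and $s\to0$. This gives $f_v(z)\le C\alpha_\phi$. By (9), $\mu\le CR$, and therefore $a(2\mu)\le C\mu^2\le CR^2$.

*Case (I).* Choose $\rho,t>0$ so that the ball of radius ρ about any point with $f\le t$ lies in $X\cap\{f\le\tau\}$. At such a point, (4) gives $\phi'(f)|f_v|\le C\alpha_\phi$ for every $v$. Since $\phi'(f)\ge e^{-\mu f}$, inequalities (9) and (2) yield

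$$\mu e^{-\mu f}|f_v|\le CR,\qquad -f_{vv}\le\mu f_v^2+2\alpha_\phi e^{\mu f}.$$

Consequently

$$e^{-2\mu f}\bigl(4\mu^2f_v^2-2\mu f_{vv}\bigr)\le6\bigl(\mu e^{-\mu f}f_v\bigr)^2+4\mu\alpha_\phi\le CR^2.$$

Where $f>t$, the left-hand side is at most $C\mu^2e^{-2\mu t}\le C$. By (6), $a(2\mu)\le CR^2$. □

Theorem 2 allows degenerate and non-isolated minimizers. The next result shows that the factor 2 is really lost on ordinary problems.

**Theorem 3** *Let $f$ be regular of order $k$. If $k=2$, assume also that $\nabla^2f$ is Lipschitz, and positive definite on $Z$. Then, as $\mu\to\infty$,*

$$\inf\{\Gamma_\phi:\phi\text{ has magnitude at most }\mu\}=\frac{\ln\mu}{k\mu}+O\Bigl(\frac1\mu\Bigr).$$

*In particular, Theorem 2 fails if $2\mu$ is replaced by $\theta\mu$ for any fixed $\theta\in(0,2)$.*

*Proof* The lower bound follows from Theorem 2 and Corollary 1.

For the upper bound, normalize $f^m=0$. We choose φ on $[0,\infty)$ and extend it by $\phi'(t)=\phi'(0)e^{-\mu t}$ for $t<0$. Since $\phi(f)-\alpha_\phi q\ge\phi(0)-\alpha_\phi D^2/4$, we have

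$$e^{\mu\Gamma_\phi}\le1+\frac{\mu\alpha_\phi D^2}{4\phi'(0)}.\tag{10}$$

For $k=1$, take $\phi(t)=t$ on $[0,\infty)$. Then $\alpha_\phi$ does not depend on μ, and (10) gives the claim.

For $k=2$, take

$$\phi(t)=\sqrt{t+\delta}\quad(t\ge0),\qquad\delta=\frac1{2\mu}.\tag{11}$$

The extended function has magnitude μ, and $\phi'(0)=\sqrt{\mu/2}$. By (10), it remains to bound $\alpha_\phi$ independently of μ. Outside $Z$,

$$(\phi\circ f)_{vv}\ge\frac1{2\sqrt{f+\delta}}\Bigl(f_{vv}-\frac{f_v^2}{2f}\Bigr).\tag{12}$$

The set $Z$ is finite, and the right-hand side is uniformly bounded outside any fixed neighbourhood of it. Near $z\in Z$, put $y=x-z$ and $H=\nabla^2f(z)\succ0$. Then

$$2f=y^THy\,(1+O(|y|)),\qquad f_v=v^THy+O(|y|^2),\qquad f_{vv}=v^THv+O(|y|).$$

Since $(v^THy)^2\le(v^THv)(y^THy)$, the bracket in (12) is at least $-C|y|$. Also $\sqrt{f+\delta}\ge|y|/C$. Thus $(\phi\circ f)_{vv}\ge-C$ outside $Z$, and on $Z$ by continuity.

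The last assertion follows by comparison with (8). □

## 5 Transformations fixed across the tree

In [10, Sect. 3.2], μ stays constant throughout the search, and $f^*$ changes only when the incumbent improves. One transformation thus serves nodes at many different objective levels. We model this by applying the same φ to the shifted objectives $f+c$.

These shifts can all occur within one problem. For $F(x,y)=f(x)+y$ on $X\times[c,c']$, restriction to the face $y=c$ shows that the gap is at least $\Gamma_\phi(f+c)$.

### 5.1 Dominance of exponential transformations

**Theorem 4** *For every transformation φ of magnitude at most μ, there is $\nu\in[-\mu,\mu]$, depending only on φ, with the following property. For every box $X$, every $f\in C^2(X)$ and every $x\in X$,*

$$U_{E_\nu}(x;f)\ \ge\ \liminf_{c\to\infty}\bigl(U_\phi(x;f+c)-c\bigr).$$

The statement is an analogue of the Hunt–Stein principle in statistics [14]. The proof finds an eigenvector in an invariant cone, in the manner of Krein and Rutman [12]. It uses the Schauder–Tychonoff theorem [17]: a continuous self-map of a non-empty compact convex subset of a locally convex space has a fixed point.

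*Proof* Let $\mathcal T$ be the set of transformations ψ of magnitude at most μ with $\psi(0)=0$ and $\psi'(0)=1$. Give it the topology of locally uniform convergence of ψ and $\psi'$. It is compact by the Arzelà–Ascoli theorem. It is convex because the magnitude condition consists of the linear inequalities $\psi'(s)\le e^{\mu|s-t|}\psi'(t)$.

Define the normalized shift

$$(T_c\psi)(t)=\frac{\psi(t+c)-\psi(c)}{\psi'(c)}.$$

Each $T_c$ is continuous on $\mathcal T$, and $T_sT_c=T_{s+c}$. Moreover, $T_s$ sends a convex combination $\sum_j\theta_j\psi_j$ to the convex combination of the $T_s\psi_j$ with weights proportional to $\theta_j\psi_j'(s)$. Hence the non-empty compact convex set

$$\mathcal K=\bigcap_{c_0\ge0}\overline{\operatorname{conv}}\{T_c\phi:c\ge c_0\}$$

is mapped into itself by $T_s$ for every $s>0$.

Let $\psi_s\in\mathcal K$ be a fixed point of $T_s$, so that $\psi_s'(t+s)=\psi_s'(s)\psi_s'(t)$. Put $\nu_s=-s^{-1}\ln\psi_s'(s)\in[-\mu,\mu]$. The function $\ln\psi_s'(t)+\nu_st$ is $s$-periodic, is $2\mu$-Lipschitz and vanishes at 0. Its absolute value is therefore at most $2\mu s$. Along a sequence $s\to0$ with $\nu_s\to\nu$, we obtain $\psi_s\to E_\nu$. Thus $E_\nu\in\mathcal K$.

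Now fix $X$, $f$, $x$ and a real number $u$ below the lower limit in the statement. We have $U_{T_c\phi}(x;f)=U_\phi(x;f+c)-c$. For all large $c$, the function $\psi=T_c\phi$ therefore satisfies

$$\psi(f(x))-\psi(u)\ge\alpha_\psi q(x).\tag{13}$$

The map $\psi\mapsto\alpha_\psi$ is finite on $\mathcal T$, because $\psi\circ f$ has a Lipschitz gradient. It is convex and lower semicontinuous, because convex combinations and pointwise limits of convex functions are convex. So (13) defines a closed convex subset of $\mathcal T$. This subset contains $\mathcal K$, and hence $E_\nu$. We conclude that $U_{E_\nu}(x;f)\ge u$. □

**Corollary 2** *Let $f$ be regular of order $k$. As $\mu\to\infty$, the infimum over transformations of magnitude at most μ satisfies*

$$\inf_\phi\ \sup_{c\ge0}\Gamma_\phi(f+c)=\frac1\mu\Bigl(\frac2k\ln\mu+\gamma+o(1)\Bigr).$$

*For any fixed $f^*<f^m$, the function $S_\mu$ attains this infimum up to $o(1/\mu)$.*

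*Proof* The upper bound follows from Corollary 1 and the uniformity in Theorem 1(i). By Theorem 4, it remains to bound $\Gamma_{E_\nu}$ from below for $|\nu|\le\mu$.

Fix $\eta>0$. Choose $\nu_0>0$ such that, on $[\nu_0,\infty)$, the function $(\frac2k\ln\nu+\gamma-\eta)/\nu$ is decreasing and is at most $\Gamma_{E_\nu}$. For $\nu_0\le\nu\le\mu$ this gives $\Gamma_{E_\nu}\ge(\frac2k\ln\mu+\gamma-\eta)/\mu$.

For $\nu\le\nu_0$ and $\Gamma=\Gamma_{E_\nu}<\infty$, inequalities (3) and (1) give

$$\int_0^\tau e^{-\nu_0t}\,dt\le\int_0^\tau e^{-\nu t}\,dt\le C\int_0^\Gamma e^{\nu t}\,dt\le C\int_0^\Gamma e^{\nu_0t}\,dt.$$

So Γ is at least a positive constant independent of ν and μ, and the same lower bound holds for large μ. Since η is arbitrary, the result follows. □

### 5.2 The dynamic range required

We now drop the bound on the magnitude and ask what range of numbers the transformation uses. Fix $\Delta>0$ and a target gap ε. Define

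$$W(c)=\phi(f^m+c)-\phi(f^m+c-\epsilon),\qquad
b(\phi)=\log_2\frac{\max_{[0,\Delta]}W}{\min_{[0,\Delta]}W}.$$

Suppose that a number format holds the values of φ involved here, with absolute value at most Ω, and that no step $W(c)$ falls below its smallest positive number ω. Then $b(\phi)\le\log_2(2\Omega/\omega)$. This quantity is essentially the word length in fixed-point arithmetic. It is less than 2100 in IEEE double precision.

**Theorem 5** *Let $f$ be regular of order $k$, and fix $\Delta>0$. For all sufficiently small ε, every transformation with*

$$\Gamma_\phi(f+c)\le\epsilon\qquad(0\le c\le\Delta)\tag{14}$$

*satisfies*

$$b(\phi)\ge\Bigl\lfloor\frac\Delta\epsilon\Bigr\rfloor\Bigl(\frac2k\log_2\frac1\epsilon-C\Bigr).$$

*Conversely, for any fixed $f^*<f^m$ and a suitable $\mu=\mu(\epsilon)$, the function $S_\mu$ satisfies (14) with $b(S_\mu)=(\frac2k+o(1))\frac\Delta\epsilon\log_2\frac1\epsilon$.*

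*Proof* Normalize $f^m=0$, and let $\alpha_c$ be the value of $\alpha_\phi$ for $f+c$. By (1),

$$\alpha_c\le CW(c)\qquad(0\le c\le\Delta).\tag{15}$$

Since $f$ has order $k$, there are $z\in Z$, a feasible direction $v$ and $\beta>0$ with $f(z+sv)\sim\beta s^k$ as $s\downarrow0$. Fix $\rho>0$ with $z+\rho v\in X$ and $f(z+\rho v)\le\tau$. For $j=1,2$, let $s_j$ be the least $s>0$ with $f(z+sv)=j\epsilon$. For small ε these numbers exist, satisfy $s_1<s_2\le\rho$, and obey $s_j\sim(j\epsilon/\beta)^{1/k}$.

Apply (4) to $f+c$ with $x=z$, $s=s_1$ and $s'=s_2$. The constants in Lemma 2 do not depend on $c$, so

$$\frac{W(c+\epsilon)}{s_1}\le\frac{W(c+\epsilon)+W(c+2\epsilon)}{s_2}+\alpha_cs_2\le C\alpha_c.\tag{16}$$

The outer terms, together with (15), give $W(c+\epsilon)\le Cs_1W(c)$ for $c\in[0,\Delta]$.

For $c\le\Delta-\epsilon$, apply this estimate at $c+\epsilon$ and insert it into the first inequality of (16):

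$$W(c+\epsilon)\Bigl(1-\frac{s_1}{s_2}(1+Cs_1)\Bigr)\le\alpha_cs_1s_2\le C\epsilon^{2/k}W(c).$$

The bracket tends to $1-2^{-1/k}>0$. Hence $W(c+\epsilon)\le C\epsilon^{2/k}W(c)$ for small ε. Iterating $\lfloor\Delta/\epsilon\rfloor$ times from $c=0$ proves the lower bound.

For the converse, take

$$\mu=\frac2{k\epsilon}\Bigl(\ln\frac1\epsilon+2\ln\ln\frac1\epsilon\Bigr).$$

By Corollary 2, $S_\mu$ satisfies (14) for small ε. Every transformation of magnitude at most μ has $b(\phi)\le\mu\Delta/\ln2$, which matches the lower bound. □

With a dynamic range of $b$ bits, the best accuracy of a fixed transformation is thus of order $\Delta\log b/b$. Rescaling the transformed values separately at each node avoids this restriction. Theorem 2 still applies in that case.

**Remark 1** In case (I), the lower bounds in Theorems 2, 3 and 5 also hold if φ is used with a separate $\alpha_i\ge0$ for each coordinate. Convexity forces $\max_i\alpha_i\ge\alpha_\phi$, and at an interior minimizer the subtracted term is at least $\max_i\alpha_i/C$. So (1) holds with another positive constant in place of $q(z)$. Those proofs use the gap of φ only through (1).

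## 6 Illustrative example

We finally allow branching as well. Let $N\ge2$ and consider

$$f(x)=(|x|^2-1)^2,\qquad X_0=[\ell,1]^N,\qquad\ell=\frac1{2\sqrt N}.$$

The minimum value is 0. It is attained on $\Sigma=\{x\in X_0:|x|=1\}$, which has positive $(N-1)$-dimensional area.

Call a box $B=[x^L,x^U]\subseteq X_0$ *fathomable* if there are a transformation φ of magnitude at most μ and numbers $\alpha_i\ge0$ such that

$$\phi(f(x))-\sum_i\alpha_i(x_i-x_i^L)(x_i^U-x_i)$$

is convex and at least $\phi(-\epsilon)$ on $B$. Each box may have its own shape, transformation and α vector. Let $n(\epsilon,\mu)$ be the least number of fathomable boxes that cover $X_0$.

**Theorem 6** *For this problem, for all $\epsilon>0$ and $\mu\ge1$, and up to factors depending only on $N$,*

$$n(\epsilon,\mu)\asymp1+\min\Bigl\{\epsilon^{-1/3},\ \frac{\mu^{1/4}}{\sqrt{e^{\mu\epsilon}-1}}\Bigr\}^{N-1}.$$

*Proof* Put $T=(e^{\mu\epsilon}-1)/\mu$ and $r=\max\{\epsilon^{1/3},\mu^{1/4}T^{1/2}\}$. The claim is that $n\asymp1+r^{1-N}$.

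*Lower bound.* Let $B$ be fathomable, and normalize $\phi'(0)=1$. Suppose that $\Sigma\cap B$ has diameter $\rho>0$, attained by points $y$ and $z$. Their coordinatewise minimum $y\wedge z$ lies in $B$. Since $|y|=|z|=1$,

$$1-|y\wedge z|^2=\tfrac12\sum_i|y_i^2-z_i^2|\ge\ell\rho.$$

Hence some $x\in B$ has $1-|x|^2=s:=\ell\min\{\rho,\mu^{-1/2}\}$.

Let $p_i=(y_i^2-z_i^2)/x_i$. Then $p\cdot x=0$ and

$$2\ell|y_i-z_i|\le|p_i|\le(2/\ell)|y_i-z_i|.$$

At $x$ we have $\nabla f\cdot p=0$ and $p^T\nabla^2f\,p=-4s|p|^2$. The proof of (2), applied along $p$ with the vector α, gives

$$\sum_i\alpha_ip_i^2\ge2s\,\phi'(s^2)|p|^2.$$

Since $\phi'(s^2)\ge e^{-\mu s^2}\ge e^{-1}$, it follows that $\sum_i\alpha_i(y_i-z_i)^2\ge s\rho^2/C$.

Now let $w_i=\sqrt{(y_i^2+z_i^2)/2}$, so that $w\in\Sigma\cap B$. Each $w_i$ lies between $y_i$ and $z_i$, at distance at least $\ell|y_i-z_i|/2$ from both. The fathoming condition at $w$ therefore gives

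$$\frac{\ell^2}4\sum_i\alpha_i(y_i-z_i)^2\le\phi(0)-\phi(-\epsilon)\le T.$$

Thus $\rho^2\min\{\rho,\mu^{-1/2}\}\le CT$, and so $\rho\le C\max\{T^{1/3},\mu^{1/4}T^{1/2}\}$.

If $\mu\epsilon\le1$, then $T\le2\epsilon$. Otherwise $T\ge\mu^{-3/2}$, and the second term of the maximum dominates. In both cases $\rho\le Cr$. Each box therefore covers at most $Cr^{N-1}$ of the area of Σ. As at least one box is needed, the lower bound follows.

*Upper bound.* Put $h(x)=|x|^2-1$. Let $B\subseteq X_0$ be a cube of diameter $d\le\sqrt N$, and let $m=\min_B|h|$. We have $\nabla^2f\succeq4hI$ and $|\nabla h|\le2\sqrt N$. Classical αBB may therefore use $\alpha=2(m+2\sqrt Nd)$, and its bound is at least

$$m^2-\tfrac12(m+2\sqrt Nd)d^2.$$

This is non-negative if $m\ge2\sqrt Nd$, and at least $-2\sqrt Nd^3$ otherwise.

Alternatively, use the transformation (11) with its exponential extension. The Hessian of $\sqrt{h^2+\delta}$ is at least $-2I$, so $\alpha=1$ suffices. The cube is then fathomable whenever

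$$d^2/4\le\phi(0)-\phi(-\epsilon)=\sqrt{\mu/2}\,T.$$

A cube that is not fathomable thus has $d>r/C$ and lies within distance $Cd$ of the unit sphere. Starting from $X_0$, repeatedly split every such cube into $2^N$ equal cubes. At each diameter $d$, at most $Cd^{1-N}$ cubes are split. Summing this geometric series gives a cover by $O(1+r^{1-N})$ fathomable cubes. □

Table 1 lists the resulting regimes. On this problem, no transformation saves more than a constant factor over classical αBB until its magnitude exceeds $\epsilon^{-2/3}$.

**Table 1** Least number of boxes as $\epsilon\to0$

| Magnitude | Order of $n(\epsilon,\mu)$ |
|---|---|
| $1\le\mu\le\epsilon^{-2/3}$ | $\epsilon^{-(N-1)/3}$, as for classical αBB |
| $\epsilon^{-2/3}\le\mu\le\epsilon^{-1}$ | $(\mu\epsilon^2)^{-(N-1)/4}$ |
| $\mu=\theta\epsilon^{-1}\ln\epsilon^{-1}$, fixed $0<\theta<1/2$ | $\epsilon^{-(N-1)(1-2\theta)/4+o(1)}$ |
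| $\mu=\theta\epsilon^{-1}\ln\epsilon^{-1}$, fixed $\theta>1/2$ | $1$ |

## 7 Conclusions

For regular objectives and uniform α, there is little to gain asymptotically from replacing the subenergy function by another monotone transformation. Tailoring the transformation to the node is worth at most a factor 2 in magnitude, up to an $O(1/\mu)$ change in the gap, and this factor is attained. For objectives of order 1 or 2, a transformation fixed across all levels improves neither of the first two terms of the gap, nor the leading term of the dynamic range.

The lower bounds on the gap hold however α is rigorously computed. The matching upper bounds assume exact eigenvalues, and the tailored transformations also use the minimum value, so they are not practical algorithms for general functions. Our comparisons do not cover quasiconvex objectives, objectives minimized only at vertices, or problems that have a boundary minimizer and only stationary minimizers. They also leave open what can be gained from transformations that depend on $x$ as well as on $f(x)$.
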